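\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\supp}{supp}
\title{Approximate Complete Log Concavity of Submodular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a monotone submodular function on $n$ elements can be from the coefficients of a completely log-concave polynomial. On sets of size $d$, a linear function is always within a factor $d$. We prove that this factor is optimal for every $d$ as $n\to\infty$, even for joint entropy functions. We also prove that every monotone submodular function is within a factor $O(\sqrt d\log^{3/2}n)$, and within a factor $O(n^{1/4}\log^{3/4}n)$, of such coefficients. The upper bounds come from a construction of completely log-concave polynomials out of arbitrary piecewise linear concave functions. As a consequence we obtain an approximate characterization of bounded coefficients. Once the degree of a polynomial is raised to a power of $\log n$, the distance of its coefficients from complete log-concavity matches the distance of its values from log-concavity. A power of $\log n$ is necessary.
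\end{abstract}

\section{Introduction}

Let $p\in\R[z_1,\dots,z_n]$ have non-negative coefficients. We call $p$ \emph{log-concave} if it is zero or $\log p$ is concave on the positive orthant. We call it \emph{completely log-concave}, or Lorentzian in the homogeneous case, if this remains true after any sequence of derivatives in non-negative directions \cite{Gur09,AOV18,BH20}. For a set function $f:2^{[n]}\to\R_{\ge0}$, let $f^{(d)}$ be its restriction to sets of size $d$. We call $f^{(d)}$ log-concave if $\sum_{|S|=d}f(S)\prod_{u\in S}z_u$ is log-concave. For such polynomials the two notions agree.

Complete log-concavity underlies the proofs of Mason's conjecture \cite{ALOV18,BH20} and of rapid mixing for the bases of a matroid \cite{ALOV19}. In the homogeneous case the possible supports are known exactly: they are the M-convex sets \cite{BH20}. Much less is known about the possible coefficients. Exponentials of valuated matroids and of gross substitutes valuations occur \cite{BH20,ACD26}. So do solutions of relaxed tropical Pl\"ucker relations, but the admissible relaxation shrinks like $1/n$ already in degree two \cite{BHKL26}. Abdolazimi and Oveis Gharan proposed looking among the values of submodular functions, and their results include the following.

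\begin{theorem}[\cite{AO23}]\label{thm:AO}
If $f$ is a coverage function, or more generally a non-negative combination of matroid rank functions, then $f^{(d)}$ is log-concave for every $d$.
\end{theorem}

They also found a monotone submodular function for which the conclusion fails. This leaves the possibility that \emph{every} monotone submodular function is log-concave up to a constant factor. There is a reason to expect this: the expected value of $f$ on $d$ independent samples is within a factor $e/(e-1)$ of a concave function of the sampling distribution (Lemma~\ref{lem:corr}).

Let $\mathcal D(n,d)$ be the least $\gamma$ such that every monotone submodular $f$ on $[n]$ satisfies $f^{(d)}\le g\le\gamma f^{(d)}$ for some log-concave $g$ on the sets of size $d$. The linear function $g(S)=\sum_{u\in S}f(\{u\})$ gives $\mathcal D(n,d)\le d$. Approximation by coverage functions, together with Theorem~\ref{thm:AO}, gives $O(\sqrt n\log n)$ \cite{GHIM09,DDS13}. Coverage functions cannot approximate all monotone submodular functions better than $\Omega(n^{1/3}/\log^2n)$ \cite{BH11,BDF12,DDS13}. We know of no earlier lower bound on $\mathcal D(n,d)$ that exceeds a constant.

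\paragraph{Our Contribution.}
We show that the linear function is optimal in every fixed degree, and that it is far from optimal once the degree exceeds a power of $\log n$.

\begin{theorem}\label{thm:intro}
For every $d\ge2$ we have $\lim_{n\to\infty}\mathcal D(n,d)=d$, and the lower bound holds for joint entropy functions. On the other hand, for all $2\le d\le n$,
\[
\mathcal D(n,d)=O\big(\min\{\sqrt d\,\log^{3/2}n,\ n^{1/4}\log^{3/4}n\}\big).
\]
\end{theorem}

The second bound is polynomially better than anything coverage functions can achieve. Joint entropy functions are listed in \cite{AO23} as examples of coverage functions. However, the weights used there are multivariate mutual informations, which can be negative, as they are for two fair bits and their sum modulo two. Theorem~\ref{thm:intro} shows that entropy functions can in fact be as far from log-concave as a submodular function can be.

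Our main tool does not use submodularity, and it also addresses the problem of describing coefficients. Let $p$ be any homogeneous polynomial whose normalized coefficients are bounded above and below. We prove that, when $D$ is a large enough power of $\log n$, the best approximation of the \emph{coefficients} of $(z_1+\dots+z_n)^{D-\deg p}\,p$ by those of a completely log-concave polynomial is as good, up to a factor $1+\eps$, as the best approximation of the \emph{values} of $p$ by a log-concave function. This is in the spirit of P\'olya's theorem on positive polynomials \cite{Pol28}. Its content is the dependence on $n$, and we show that a power of $\log n$ cannot be avoided.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & degree at most $(\log n)^{1/4}$ & degree at least $(\log n)^{C}$\\ \hline
worst submodular function, degree $d$ & factor $(1-o(1))d$ & factor $d^{\,1-\Omega(1)}$\\
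bounded coefficients, after raising the degree & values do not decide & values decide\\ \hline
\end{tabular}
\caption{Summary of results.}
\end{table}

We do not determine the growth of $\max_d\mathcal D(n,d)$. Our results place it between $\Omega((\log n/\log\log n)^{1/3})$ and $O(n^{1/4}\log^{3/4}n)$. The approximating functions need not be submodular, and we do not claim that they can be computed efficiently.

The proofs borrow several ideas. The operator in Section~\ref{sec:recip} is a truncated Poisson--Charlier expansion, as in analytic depoissonization \cite{JS98}. Section~\ref{sec:sub} describes a set by a small greedy fingerprint, as in the container method \cite{KW82}. Section~\ref{sec:raise} uses Maurey's sampling argument \cite{Pis81}. The lower bound uses the factorization norm from communication complexity \cite{LS09}, and its chain of small spectral steps resembles an argument of Lafforgue \cite{Laf08}. The closest precedents for it concern pairs. Jakobsen \cite{Jak13} showed that mutual information matrices need not be positive semidefinite. Sherstov and Storozhenko \cite{SS24} proved communication lower bounds for approximating the dimension of a sum of two subspaces. To reach the factor $d$, we must change the relative position of $d$ subspaces while $d-2$ of them are visible at every step.

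\section{Preliminaries}

Throughout, $n\ge2$, logarithms are natural, and $C$ denotes a large absolute constant. Set functions satisfy $f(\emptyset)=0$, and we identify a set with its indicator vector. We write $e_u$ for the standard basis vectors, $|\alpha|=\sum_u\alpha_u$ for $\alpha\in\mathbb Z_{\ge0}^n$, and $\Delta$ for the simplex of probability vectors in $\R^n$.

\subsection{Linear Algebra}

Let $J$ be the all-ones matrix. A symmetric matrix $A$ is \emph{conditionally negative} if $w^\top Aw\le0$ whenever $\sum_uw_u=0$. Such matrices form a closed convex cone, and each has at most one positive eigenvalue. The next lemma is standard.

\begin{lemma}\label{lem:schur}
Let $\Gamma$ be symmetric with positive entries and $\Gamma\preceq J$. Then $[\Gamma(u,v)^s]\preceq J$ for $0<s\le1$, and $[\log\Gamma(u,v)]\preceq0$.
\end{lemma}
\begin{proof}
The matrix $K=J-\Gamma$ is positive semidefinite with diagonal entries below $1$, so all its entries lie in $(-1,1)$. The power series of $1-(1-x)^s$ and $-\log(1-x)$ have non-negative coefficients. Apply them entrywise to $K$ and use the Schur product theorem.
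\end{proof}

\begin{lemma}\label{lem:factor}
Let $A$ be symmetric, with entries in $[0,M]$ and at most one positive eigenvalue. Then there are vectors $y_u,y'_u$ of Euclidean norm at most $2\sqrt M$ with $A(u,v)=\langle y_u,y'_v\rangle$.
\end{lemma}
\begin{proof}
We may assume that $M=A(u_0,v_0)>0$ is the largest entry. Let $z=e_{u_0}+e_{v_0}$, so that $z^\top Az\ge2M$. The vector $x=Az/\sqrt{z^\top Az}$ has entries in $[0,\sqrt{2M}]$. Since $A$ has only one positive eigenvalue, it is negative semidefinite on $\{w:z^\top Aw=0\}$. Hence $xx^\top-A\succeq0$, and this matrix has diagonal entries at most $2M$. Write it as the Gram matrix of vectors $b_u$, and take $y_u=(x_u,b_u)$ and $y'_u=(x_u,-b_u)$.
\end{proof}

\subsection{Log Concave Polynomials}

An \emph{array of degree $d$} is a function $c:\{\alpha\in\mathbb Z_{\ge0}^n:|\alpha|=d\}\to\R_{\ge0}$. Its generating polynomial is $p_c=\sum_\alpha c(\alpha)z^\alpha/\alpha!$, and we call $c$ completely log-concave if $p_c$ is. We regard $f^{(d)}$ as an array that vanishes when some $\alpha_u\ge2$. For $|\tau|=d-2$, the \emph{link} of $c$ at $\tau$ is the matrix $[c(\tau+e_u+e_v)]_{u,v}$, which is the Hessian of $\partial^\tau p_c$.

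\begin{theorem}[{\cite[Theorems 2.25 and 2.30]{BH20}; see also \cite{ALOV18,ALOV19}}]\label{thm:links}
A non-zero array of degree $d\ge2$ is completely log-concave if and only if its support is M-convex and each of its links has at most one positive eigenvalue. A homogeneous multiaffine polynomial that is log-concave is completely log-concave.
\end{theorem}

We need only two kinds of M-convex supports. One is the set of all $\alpha$ with $|\alpha|=d$. The other is the family of $d$-element sets that meet a fixed non-empty set, which is the family of bases of a matroid.

For a positive function $c$ on $\{\alpha:|\alpha|\le d\}$ and $|\tau|\le d-2$, define the matrix
\[
\Gamma_\tau[c](u,v)=\frac{c(\tau)\,c(\tau+e_u+e_v)}{c(\tau+e_u)\,c(\tau+e_v)}.
\]
If $\Gamma_\tau[c]\preceq J$ for all $|\tau|=d-2$, then the degree $d$ part of $c$ is completely log-concave, because its links are congruent to these matrices.

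\subsection{Submodular Functions}

Write $f(u\mid B)=f(B\cup\{u\})-f(B)$. The function $f$ is \emph{monotone submodular} if $f(u\mid B)\ge f(u\mid B')\ge0$ whenever $B\subseteq B'$. Such a function satisfies
\begin{equation}\label{eq:sub}
f(S)\le f(B)+\sum_{u\in S}f(u\mid B)\qquad\text{for all }S,B\subseteq[n].
\end{equation}
The joint entropy $S\mapsto H(Y_u:u\in S)$ of discrete random variables is an example. The following is a form of the correlation gap inequality of \cite{CCPV07}.

\begin{lemma}\label{lem:corr}
Let $f$ be monotone submodular. For $x\in\Delta$, let $F_d(x)=\E f(\{u_1,\dots,u_d\})$, where the $u_i$ are independent with law $x$. There is a concave function $L$ on $\Delta$ with $(1-1/e)L\le F_d\le L$.
\end{lemma}
\begin{proof}
Let $L(x)=\min_B\big(f(B)+d\sum_ux_uf(u\mid B)\big)$. Then $F_d\le L$ by \eqref{eq:sub}. Taking $B=\{u_1,\dots,u_i\}$ and averaging gives $F_{i+1}-F_i\ge(L-F_i)/d$. Hence $L-F_d\le(1-1/d)^dL$.
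\end{proof}

\section{Main Contributions}

\begin{definition}[Distortion]
The distortion $\dist(c)$ of an array $c$ is the infimum of all $\gamma\ge1$ such that $c\le g\le\gamma c$ for some completely log-concave array $g$ of the same degree.
\end{definition}

The next two theorems together give Theorem~\ref{thm:intro}. They are proved in Sections~\ref{sec:sub} and~\ref{sec:neg}.

\begin{theorem}\label{thm:upper}
For every monotone submodular $f$ on $[n]$ and every $2\le d\le n$,
\[
\dist(f^{(d)})\le\min\big\{d,\ C\sqrt d\,\log^{3/2}n,\ Cn^{1/4}\log^{3/4}n\big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0<\eps\le1/2$ and $\log n\ge Cd^3\eps^{-2}\log(d/\eps)$. There are $n$ discrete random variables whose joint entropy function $f$ has $\dist(f^{(d)})\ge(1-\eps)d$.
\end{theorem}

\begin{corollary}
As $n\to\infty$, we have $\mathcal D(n,d)=(1-o(1))d$ if $d^3\log d=o(\log n)$, and $\mathcal D(n,d)=o(d)$ if $d/\log^3n\to\infty$.
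\end{corollary}

The lower bound applies to every class of set functions with log-concave homogeneous parts, including all the classes studied in \cite{AO23}.

Our constructions rest on the following theorem, proved in Section~\ref{sec:recip}. The reciprocal of a positive sum of exponentials is log-concave as a function of a real vector. The theorem says that, when the exponents are small, a bounded change makes its values at integer points completely log-concave. There is no restriction on the number of terms or on their weights.

\begin{theorem}\label{thm:recip}
Let $d\ge2$ and $\lambda=1/\big(6000\sqrt{d\log(nd)}\big)$. Let $h(x)=\sum_B\pi_Be^{-\langle a_B,x\rangle}$ be a non-empty finite sum with $\pi_B>0$ and $a_B\in[0,\lambda]^n$. There is a function $c$ on $\{\alpha:|\alpha|\le d\}$ such that $1\le c(\alpha)h(\alpha)\le2$ for all $\alpha$, and $\Gamma_\tau[c]\preceq J$ for all $|\tau|\le d-2$.
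\end{theorem}

\begin{corollary}\label{cor:concave}
Let $\Psi(x)=\min_{1\le i\le N}(b_i+\langle\xi_i,x\rangle)$ with $\|\xi_i\|_\infty\le\Lambda$, and let $0<\eps\le1/2$. If $D\ge2$ and $D/\log(nD)\ge C\Lambda^2\eps^{-2}\log^2(2N)$, then there is a completely log-concave array $g$ of degree $D$ with $|\log g(\alpha)-\Psi(\alpha/D)|\le\eps$ for all $\alpha$.
\end{corollary}

To state the characterization of coefficients we need two more notions.

\begin{definition}[Raising the Degree]
Let $c$ be an array of degree $d$. For $D\ge d$, let $c^{\uparrow D}$ be the array of degree $D$ whose value at $e_{u_1}+\dots+e_{u_D}$ is the average of $c(\sum_{i\in I}e_{u_i})$ over the $d$-element subsets $I\subseteq[D]$. Its generating polynomial is $\frac{d!}{D!}(z_1+\dots+z_n)^{D-d}p_c$.
\end{definition}

\begin{definition}[Concavity Gap]
For $x\in\Delta$, let $\bar c(x)=d!\,p_c(x)$. This is the mean of $c(e_{u_1}+\dots+e_{u_d})$ for independent $u_i$ with law $x$. Let $\gap(c)$ be the infimum of all $\gamma\ge1$ such that $\bar c\le L\le\gamma\bar c$ for some log-concave function $L$ on $\Delta$.
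\end{definition}

\begin{theorem}\label{thm:raise}
Let $2\le d\le D$ and $0<\eps\le1/2$.
\begin{enumerate}
\item[(i)] If $c$ is an array of degree $d$ with entries in $[1,R]$, and $D\ge(dR\log n/\eps)^C$, then
\[
\gap(c)\le\dist(c^{\uparrow D})\le(1+\eps)\gap(c).
\]
\item[(ii)] If $\log n\ge CdD^2\eps^{-2}\log(D/\eps)$, then some array $c$ of degree $d$ with entries in $[1,2d]$ has $\gap(c)\le e/(e-1)$ and $\dist(c^{\uparrow D})\ge(1-\eps)d$.
\end{enumerate}
\end{theorem}

Corollary~\ref{cor:concave} and part (i) are proved in Section~\ref{sec:raise}, and part (ii) in Section~\ref{sec:neg}. Already for $d=2$ and $\eps=1/10$, part (ii) shows that the degree in part (i) must be $\Omega(\sqrt{\log n/\log\log n})$.

\section{Complete Log-Concavity of Reciprocals of Exponential Sums}\label{sec:recip}

In this section we prove Theorem~\ref{thm:recip}. For a polynomial $P$, the map $\alpha\mapsto((1+\partial)^\alpha P)(0)$, where $(1+\partial)^\alpha=\prod_u(1+\partial_u)^{\alpha_u}$, turns derivatives of $P$ into finite differences in $\alpha$. We would like to apply it to $F=1/h$. We use a truncation of it, expanded around the point $\alpha$.

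Set
\[
m=\lceil\log(nd)\rceil+2,\qquad\theta=30\lambda\sqrt{d(m+1)}.
\]
Then $m\ge4$ and $m+1\le4\log(nd)$, so $\theta\le1/100$. For $|\alpha|\le d$, let $Q_{\alpha,j}$ be the degree $j$ part of the power series $\prod_u\big((1+y_u)e^{-y_u}\big)^{\alpha_u}$. Note that $Q_{\alpha,0}=1$ and $Q_{\alpha,1}=0$. For a smooth function $W$, define
\[
T^l_\alpha W=\sum_{j=0}^l\big(Q_{\alpha,j}(\partial)W\big)(\alpha).
\]
Since $e^{-\langle\alpha,\partial\rangle}$ acts on polynomials as a shift by $-\alpha$,
\begin{equation}\label{eq:exact}
T^l_\alpha P=\big((1+\partial)^\alpha P\big)(0)\qquad\text{for every polynomial $P$ of degree at most $l$.}
\end{equation}

Let $\|Q_{\alpha,j}\|$ be the sum of the absolute values of the coefficients of $Q_{\alpha,j}$. Replacing the coefficients of $(1+t)e^{-t}$ by their absolute values gives $1+\sum_{j\ge2}(j-1)t^j/j!$. For $t\ge0$ its derivative is $te^t\le2te^{t^2}$, so it is at most $e^{t^2}$. Therefore
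\begin{equation}\label{eq:Q}
\|Q_{\alpha,j}\|\le e^{dt^2}t^{-j}\qquad\text{for every }t>0.
\end{equation}
Finally, let $\rho_B(x)=\pi_Be^{-\langle a_B,x\rangle}/h(x)$. These are positive and sum to one.

\begin{lemma}\label{lem:deriv}
Let $W$ be one of the functions $F$, $F\rho_B$, $F\rho_B\rho_{B'}$, and let $|\alpha|\le d$. Then:
\begin{enumerate}
\item[(i)] $|\partial^\beta W(x)|\le5(4\lambda j)^jW(x)$ for $x\in\R^n$ and $|\beta|=j\ge1$;
\item[(ii)] $|(Q_{\alpha,j}(\partial)W)(\alpha)|\le5\theta^jW(\alpha)$ for $1\le j\le m$;
\item[(iii)] $|T^l_\alpha W-W(\alpha)|\le10^{-3}W(\alpha)$ for $0\le l\le m$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\zeta\in\mathbb C^n$ and $\|\zeta\|_1\le1/(4\lambda)$, then $|e^{-\langle a_B,\zeta\rangle}-1|\le e^{1/4}-1\le0.285$ for every $B$. Averaging gives $|h(x+\zeta)/h(x)-1|\le0.285$. So $W(x+\zeta)$ is holomorphic in this region, and
\[
|W(x+\zeta)|\le1.285^2\cdot0.715^{-3}\,W(x)\le5W(x).
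\]
Apply Cauchy's estimate with radius $\beta_u/(4\lambda j)$ in each variable with $\beta_u>0$. Since $\beta_u!\le\beta_u^{\beta_u}$, this gives (i). Combining (i) with \eqref{eq:Q} for $t=\sqrt{j/d}$ gives the bound $5(4e\lambda\sqrt{dj})^jW(\alpha)$, which implies (ii). Part (iii) follows from $5\sum_{j\ge2}\theta^j\le10^{-3}$.
\end{proof}

Fix $\tau$ with $|\tau|\le d-2$, and put
\[
T=T^{m-2}_\tau,\qquad s=TF,\qquad s_u=T\partial_uF,\qquad s_{uv}=T\partial_u\partial_vF.
\]
The next lemma shows that the log-concavity of $F$ survives $T$ with no error.

\begin{lemma}\label{lem:nsd}
The matrix $[s\,s_{uv}-s_us_v]_{u,v}$ is negative semidefinite.
\end{lemma}
\begin{proof}
Fix $w\in\R^n$. Let $\kappa=\sum_B\rho_B(\tau)\langle a_B,w\rangle$ and $b_B=\langle a_B,w\rangle-\kappa$, so that $\sum_B\rho_B(\tau)b_B=0$. Differentiating $e^{-\kappa t}F(x+tw)$ twice at $t=0$ gives the identity
\[
(\partial_w-\kappa)^2F=2\sum_{B,B'}b_Bb_{B'}\,F\rho_B\rho_{B'}-\sum_Bb_B^2\,F\rho_B
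\]
between functions of $x$. Apply $T$ and use Lemma~\ref{lem:deriv}(iii) on each term. The main term of the double sum vanishes by the choice of $\kappa$. With all $\rho_B$ evaluated at $\tau$, we get
\[
T(\partial_w-\kappa)^2F\le F(\tau)\Big(0.002\Big(\sum_B\rho_B|b_B|\Big)^2-0.999\sum_B\rho_Bb_B^2\Big)\le0.
\]
Writing $s_w=\sum_uw_us_u$ and $s_{ww}=\sum_{u,v}w_uw_vs_{uv}$, this says $s_{ww}-2\kappa s_w+\kappa^2s\le0$. Since $s>0$, it follows that $s\,s_{ww}-s_w^2\le-(s_w-\kappa s)^2\le0$.
\end{proof}

Define $c_0(\alpha)=T^m_\alpha F$ for all $|\alpha|\le d$. Near the fixed $\tau$ we compare it with
\[
\tilde c(\tau)=s,\qquad\tilde c(\tau+e_u)=s+s_u,\qquad\tilde c(\tau+e_u+e_v)=s+s_u+s_v+s_{uv}.
\]
Lemma~\ref{lem:nsd} says that $[\tilde c(\tau)\tilde c(\tau+e_u+e_v)-\tilde c(\tau+e_u)\tilde c(\tau+e_v)]\preceq0$.

\begin{lemma}\label{lem:close}
If $\alpha$ is one of $\tau$, $\tau+e_u$, $\tau+e_u+e_v$, then $|c_0(\alpha)-\tilde c(\alpha)|\le10\,\theta^{m-1}F(\tau)$.
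\end{lemma}
\begin{proof}
Let $P$ be the Taylor polynomial of $F$ at $\tau$ of degree $m$. We first bound $T^m_\alpha(F-P)$. We have $\|\alpha-\tau\|_1\le2$, and $F\le2F(\tau)$ on the segment from $\tau$ to $\alpha$. For $|\beta|=j\le m$, Taylor's theorem and Lemma~\ref{lem:deriv}(i) give
\[
|\partial^\beta(F-P)(\alpha)|\le\frac{2^{m+1-j}}{(m+1-j)!}\cdot10\,\big(4\lambda(m+1)\big)^{m+1}F(\tau).
\]
Use \eqref{eq:Q} with $t=\sqrt{(m+1)/d}$ for every $j$. Since $2t\le m+1$,
\[
|T^m_\alpha(F-P)|\le10\,\big(4\lambda(m+1)\big)^{m+1}e^{m+1}t^{-(m+1)}e^{2t}F(\tau)\le10\,\theta^{m+1}F(\tau).
\]

By \eqref{eq:exact}, $T^m_\alpha P=((1+\partial)^\alpha P)(0)$. Expand the factors $1+\partial_u$ and $1+\partial_v$, if present, and apply \eqref{eq:exact} at $\tau$ to $P$, $\partial_uP$, $\partial_vP$ and $\partial_u\partial_vP$. The result is the expression defining $\tilde c(\alpha)$, with $s$ replaced by $T^m_\tau F$, and $s_u,s_v$ replaced by $T^{m-1}_\tau\partial_uF$, $T^{m-1}_\tau\partial_vF$. By Lemma~\ref{lem:deriv}(ii),
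\[
|T^m_\tau F-s|\le5(\theta^{m-1}+\theta^m)F(\tau),\qquad|T^{m-1}_\tau\partial_uF-s_u|\le5\lambda\theta^{m-1}F(\tau),
\]
where the second bound uses $\partial_uF=\sum_Ba_B(u)F\rho_B$. The errors add up to at most $10\,\theta^{m-1}F(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recip}]
Fix $\tau$ as above. By Lemmas~\ref{lem:deriv}(iii) and~\ref{lem:close}, the values of $c_0$ and $\tilde c$ at $\tau$, $\tau+e_u$ and $\tau+e_u+e_v$ all lie in $[0.99F(\tau),1.01F(\tau)]$. So $\Gamma_\tau[\tilde c]\preceq J$ by Lemma~\ref{lem:nsd}, and the entries of $\Gamma_\tau[c_0]$ and $\Gamma_\tau[\tilde c]$ differ by at most $50\,\theta^{m-1}$. Since $\theta^{-(m-1)}\ge100(nd)^4$,
\[
\Gamma_\tau[c_0]\preceq J+50n\,\theta^{m-1}I\preceq J+\frac1{8d^2}I.
\]
Now define
\[
c(\alpha)=\frac32\,c_0(\alpha)\Big(1-\frac1{4d^2}\Big)^{\sum_u\binom{\alpha_u}2}.
\]
The matrix $\Gamma_\tau[c]$ is obtained from $\Gamma_\tau[c_0]$ by multiplying its diagonal by $1-1/(4d^2)$. The diagonal entries of $\Gamma_\tau[c_0]$ exceed $1/2$, so $\Gamma_\tau[c]\preceq J$. Finally, the last factor in the definition of $c$ lies in $[7/8,1]$, and $|c_0h-1|\le10^{-3}$ by Lemma~\ref{lem:deriv}(iii). Hence $1\le ch\le2$.
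\end{proof}

\section{Approximate Log-Concavity of Submodular Functions}\label{sec:sub}

In this section we prove Theorem~\ref{thm:upper}. We encode each scale of marginal values by an exponential sum, and then add up the scales. The addition is possible because conditionally negative matrices form a convex cone, a point we take from \cite{AO23}.

Let $0<\lambda\le1/2$ and $t>0$. For $B\subseteq[n]$, let $a_B(u)=\lambda$ if $f(u\mid B)>t$, and $a_B(u)=0$ otherwise. Define
\[
h_t(x)=\sum_{B\subseteq[n]}n^{-|B|}\,e^{-\lambda f(B)/t}\,e^{-\langle a_B,x\rangle}.
\]
We have $h_t(0)\ge1$, and $h_t\le(1+1/n)^n\le e$ on the non-negative orthant. Moreover, $h_t$ depends only on the coordinates in $E_t=\{u:f(\{u\})>t\}$.

Given a set $S$ of size $d$, order it greedily as $u_1,\dots,u_d$, each time taking an element of largest marginal value. Let $\mu_i=f(u_i\mid\{u_1,\dots,u_{i-1}\})$, so that $\mu_1\ge\dots\ge\mu_d\ge0$ and $\sum_i\mu_i=f(S)$. Put $k_S(t)=|\{i:\mu_i>t\}|$. Summing over $t\in\{2^j:j\in\mathbb Z\}$, we have
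\begin{equation}\label{eq:dyadic}
\sum_tt\,k_S(t)\le2f(S),\qquad\sum_tt\,k_S(2t)\ge\tfrac12f(S).
\end{equation}

\begin{lemma}\label{lem:scale}
For every set $S$ of size $d$,
\[
\lambda k_S(2t)-1\le-\log h_t(S)\le k_S(t)\log n+\lambda\min\{d,f(S)/t\}.
\]
\end{lemma}
\begin{proof}
For the upper bound, keep one term of $h_t$. The term $B=\emptyset$ gives $\lambda d$. If $B$ consists of the first $k_S(t)$ elements of $S$, then $a_B$ vanishes on $S$ by the greedy rule, and this term gives at most $k_S(t)\log n+\lambda f(S)/t$.

For the lower bound, let $I$ consist of the first $k_S(2t)$ elements of $S$. Fix any $B$, and let $I'=\{u\in I:f(u\mid B)\le t\}$. By submodularity and \eqref{eq:sub},
\[
2t|I'|\le\sum_{u_i\in I'}\mu_i\le f(I')\le f(B)+t|I'|.
\]
Thus $\lambda f(B)/t\ge\lambda|I'|$, while $\langle a_B,S\rangle\ge\lambda|I\setminus I'|$. Summing over $B$ gives $h_t(S)\le e^{1-\lambda|I|}$.
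\end{proof}

\begin{lemma}\label{lem:model}
Let $(\lambda,\eta)$ be either of the pairs
\[
\Big(\frac1{6000\sqrt{d\log(nd)}},\ 0\Big),\qquad\Big(\frac12\Big(\frac{\log n}n\Big)^{1/4},\ \log n\Big).
\]
For every $t>0$ there is a function $\varphi$ on $\{\alpha:|\alpha|\le d\}$ with $0\le\varphi+\log h_t\le\log2$ such that, for all $|\tau|\le d-2$,
\[
\big[\varphi(\tau+e_u+e_v)-\varphi(\tau+e_u)-\varphi(\tau+e_v)+\varphi(\tau)\big]_{u,v}\preceq\eta I.
\]
\end{lemma}
\begin{proof}
For the first pair, take $\varphi=\log c$ with $c$ from Theorem~\ref{thm:recip}, and use Lemma~\ref{lem:schur}.

For the second pair, take $\varphi=-\log h_t$. Choose $B$ at random with probability proportional to its term in $h_t(\tau)$, and let $K$ be the covariance matrix of the variables $e^{-a_B(u)}/\E e^{-a_B(u)}$. The displayed matrix equals $[-\log(1+K(u,v))]$. Each of these variables has variance at most $e^{2\lambda}\lambda^2/4\le\lambda^2$, so $|K(u,v)|\le\lambda^2\le1/4$. The matrix therefore differs from $-K\preceq0$ by at most $\lambda^4$ in each entry, and $n\lambda^4\le\log n$.
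\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $f\ne0$. In each case we construct $g$ with $f^{(d)}\le g\le\gamma f^{(d)}$. Its support is then the family of $d$-element sets that contain an element of positive value. By Theorem~\ref{thm:links}, it suffices to show that for every set $\tau$ of size $d-2$, the link of $g$ restricted to $[n]\setminus\tau$ is conditionally negative.

For $\gamma=d$, take $g(S)=\sum_{u\in S}f(\{u\})$. Each restricted link is a matrix $[x_u+x_v]$ with $x\ge0$, minus its diagonal, so it is conditionally negative.

For the other two bounds, take $\lambda,\eta,\varphi$ from Lemma~\ref{lem:model}. Note that $\varphi\ge-1$ and $\varphi(0)\le\log2$. Define
\[
G(\alpha)=\varphi(\alpha)-\varphi(0)+(2+\eta)\mathbf 1[\alpha\ne0],\qquad g_t(S)=G(S\cap E_t).
\]
Then $G(0)=0$ and $G(\alpha)\ge\eta$ for $\alpha\ne0$.

We check the links of $g_t$. Let $\sigma=\tau\cap E_t$. Let $\hat e_u=e_u$ for $u\in E_t$, and $\hat e_u=0$ otherwise. Consider $A(u,v)=G(\sigma+\hat e_u+\hat e_v)$ for $u,v\notin\tau$. The indicator in $G$ contributes a conditionally negative matrix: it is constant if $\sigma\ne0$, and otherwise equals $1-\mathbf 1[u\notin E_t]\mathbf 1[v\notin E_t]$. So Lemma~\ref{lem:model} gives
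\[
w^\top Aw\le\eta\sum_{u\in E_t\setminus\tau}w_u^2\qquad\text{whenever }\sum_uw_u=0.
\]
The restricted link of $g_t$ is $A$ minus its diagonal. That diagonal is non-negative, and it is at least $\eta$ on $E_t\setminus\tau$. Hence the restricted link is conditionally negative.

Next we estimate $g_t(S)$. If $S\cap E_t=\emptyset$, then $g_t(S)=k_S(t)=0$. Otherwise $k_S(t)\ge1$, $t<f(S)$, and $1\le g_t(S)+\log h_t(S)\le4+\eta$. In both cases Lemma~\ref{lem:scale} gives
\[
\lambda k_S(2t)\le g_t(S)\le(4+\eta+\log n)k_S(t)+\lambda\min\{d,f(S)/t\}\,\mathbf 1[t<f(S)].
\]
Let $g=\frac2\lambda\sum_tt\,g_t$, summed over $t\in\{2^j:j\in\mathbb Z\}$. By \eqref{eq:dyadic}, the sum converges and
\[
f(S)\le g(S)\le\Big(\frac{4(4+\eta+\log n)}\lambda+2(3+\log_2d)\Big)f(S).
\]
The restricted links of $g$ are conditionally negative, and the factor above is $O(\lambda^{-1}\log n)$. The two choices of $\lambda$ give the two bounds.
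\end{proof}

\section{Complete Log-Concavity after Raising the Degree}\label{sec:raise}

\begin{proof}[Proof of Corollary~\ref{cor:concave}]
Adding $\Lambda$ to every coordinate of $\xi_i$ and subtracting it from $b_i$ does not change $\Psi$ on $\Delta$. So we may assume $\xi_i\in[0,2\Lambda]^n$. Let $s=\eps/\log(2N)\le1$ and
\[
h(x)=\sum_{i=1}^N\exp\big(-(b_i+\langle\xi_i,x\rangle/D)/s\big).
\]
The slopes in the exponents are at most $2\Lambda/(sD)$. By the hypothesis on $D$, Theorem~\ref{thm:recip} applies in degree $D$ and gives a function $c$. By Lemma~\ref{lem:schur}, the degree $D$ part $g$ of $c^s$ is completely log-concave. Since $\Psi(\alpha/D)-s\log N\le-s\log h(\alpha)\le\Psi(\alpha/D)$ and $1\le ch\le2$, we get $|\log g(\alpha)-\Psi(\alpha/D)|\le s\log(2N)=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:raise}(i)]
If $c^{\uparrow D}\le g\le\gamma c^{\uparrow D}$ with $g$ completely log-concave, then $L=D!\,p_g$ is log-concave and $\bar c\le L\le\gamma\bar c$ on $\Delta$. This proves the first inequality.

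For the second, let $\gamma>\gap(c)$ and $\delta=\eps/12$. Choose a concave $\Phi_0$ on $\Delta$ with $\log\bar c\le\Phi_0\le\log\bar c+\log\gamma$. We replace $\Phi_0$ by a minimum of few affine functions.

Let $\mathcal V$ consist of the vectors $\pm d\,(c(\tau+e_u))_{u\in[n]}$ for $|\tau|=d-1$. Then $|\mathcal V|\le n^d$ and $\mathcal V\subseteq[-dR,dR]^n$. Define the seminorm $\|x\|_{\mathcal V}=\max_{\xi\in\mathcal V}\langle\xi,x\rangle$. Changing the laws of the $d$ samples one at a time shows that $|\bar c(x)-\bar c(y)|\le\|x-y\|_{\mathcal V}$ on $\Delta$. Since $\bar c\ge1$, the same bound holds for $\log\bar c$. Therefore
\[
\Phi(x)=\sup_{y\in\Delta}\big(\Phi_0(y)-\|x-y\|_{\mathcal V}\big)
\]
satisfies $\log\bar c\le\Phi\le\log\bar c+\log\gamma$ on $\Delta$. It is concave on $\R^n$ and $1$-Lipschitz for $\|\cdot\|_{\mathcal V}$, so its supergradients lie in the convex hull of $\mathcal V$.

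Let $k=\lceil2d^2R^2\delta^{-2}\log(4n)\rceil$, and let $\mathcal V_k$ be the set of averages of $k$ elements of $\mathcal V$, with repetition allowed. By Hoeffding's inequality and a union bound over coordinates, every point in the convex hull of $\mathcal V$ is within $\delta$ in $\ell_\infty$ of a point of $\mathcal V_k$. Define
\[
b_\xi=\max_{x\in\Delta}\big(\Phi(x)-\langle\xi,x\rangle\big),\qquad\Psi(x)=\min_{\xi\in\mathcal V_k}\big(b_\xi+\langle\xi,x\rangle\big).
\]
Clearly $\Psi\ge\Phi$ on $\Delta$. Choosing $\xi$ within $\delta$ of a supergradient at $x$ gives $\Psi(x)\le\Phi(x)+2\delta$.

Apply Corollary~\ref{cor:concave} with $\Lambda=dR$, $N\le n^{dk}$ and accuracy $\delta$. Its hypothesis holds when $D\ge(dR\log n/\eps)^C$, and it gives a completely log-concave array $g$. Comparing sampling with and without replacement shows that $|c^{\uparrow D}(\alpha)-\bar c(\alpha/D)|\le Rd^2/D\le\delta$. Both quantities are at least $1$, so their logarithms also differ by at most $\delta$. Altogether,
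\[
-2\delta\le\log g-\log c^{\uparrow D}\le\log\gamma+4\delta.
\]
After rescaling $g$ we get $\dist(c^{\uparrow D})\le e^{6\delta}\gamma\le(1+\eps)\gamma$. Now let $\gamma$ decrease to $\gap(c)$.
\end{proof}

\section{Negative Results}\label{sec:neg}

In this section we prove Theorems~\ref{thm:lower} and~\ref{thm:raise}(ii). We show that a bounded completely log-concave array cannot tell independent random subspaces from a random flag.

Fix $2\le d\le D$, an integer $r\ge1$ and a prime power $q$. Let $r_i=r+2(D-i)$ for $1\le i\le D$, and let $X_0=\mathbb F_q^{\,dr_1+2}$. The ground set $E$ consists of all subspaces of $X_0$ with dimension in $\{r_1,\dots,r_D\}$, and
\[
f(S)=\dim\sum_{X\in S}X.
\]
Up to the factor $\log q$, this is a joint entropy function. Indeed, take a uniformly random linear functional on $X_0$, and let $Y_X$ be its restriction to $X$.

For $1\le b\le D$, let $\nu_b$ be the following law of $(X_1,\dots,X_D)$, where $\dim X_i=r_i$. The subspaces $X_1\supset\dots\supset X_b$ form a uniformly random flag, and $X_{b+1},\dots,X_D$ are uniform and independent of everything else. For an array $g$ of degree $D$ on $E$, write $\E_{\nu_b}g$ for the mean of $g(e_{X_1}+\dots+e_{X_D})$.

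We will use the fact that $k$ independent uniform vectors in a space of dimension at least $k+2$ are linearly independent with probability at least $1-1/q$. Conditioned on this event, their span is uniform.

\begin{lemma}\label{lem:step}
Let $U\subseteq Z$ be subspaces, and let $X$ be uniform among the subspaces $U\subseteq X\subseteq Z$ of a given dimension that is at least $\dim U+2$. Let $w$ be uniform in $X$, and let $w^*$ be uniform in $Z$ and independent of $X$. Suppose $\mathcal A(X,w)=\langle y_X,y'_w\rangle$ for real vectors of norm at most $2\sqrt M$. Then
\[
|\E\mathcal A(X,w)-\E\mathcal A(X,w^*)|\le16M/\sqrt q.
\]
\end{lemma}
\begin{proof}
Let $\chi(z)=y'_z-\E y'_{w^*}$ for $z\in Z$, so that $\|\chi\|\le4\sqrt M$. The difference equals $|\E\langle y_X,\E[\chi(w)\mid X]\rangle|$. By Cauchy--Schwarz it is at most
\[
2\sqrt M\,\big(\E\langle\chi(w),\chi(w')\rangle\big)^{1/2},
\]
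where $w,w'$ are uniform in $X$ and conditionally independent given $X$.

Compare $(w,w')$ with a pair of independent uniform vectors in $Z$. Each of the two pairs is linearly independent modulo $U$ with probability at least $1-2/q$. Conditioned on this event, both are uniform on the set of such pairs in $Z$, because the stabilizer of $U$ in $GL(Z)$ preserves both laws and is transitive on that set. So the two laws are within total variation distance $2/q$. For the independent pair, the inner product has mean zero. Hence $\E\langle\chi(w),\chi(w')\rangle\le2\cdot16M\cdot2/q$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:flag}
If $g$ is a completely log-concave array of degree $D$ on $E$ with entries at most $M$, then
\[
|\E_{\nu_1}g-\E_{\nu_D}g|\le9D^2r_1M/\sqrt q.
\]
\end{lemma}
\begin{proof}
Fix $b<D$ and let $k=r_{b+1}$. We pass from $\nu_b$ to $\nu_{b+1}$ by pushing the generators of $X_{b+1}$ down the flag, one vector and one level at a time.

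For $1\le j\le k$ and $0\le a\le b$, define experiment $(j,a)$ as follows. Sample the $X_i$ with $i\ne b+1$ as in $\nu_b$. Given these, sample independent vectors
\[
w_1,\dots,w_{j-1}\text{ uniform in }X_b,\qquad w_j\text{ uniform in }X_a,\qquad w_{j+1},\dots,w_k\text{ uniform in }X_0.
\]
Let $X_{b+1}$ be their span if they are linearly independent, and a fixed element of $E$ otherwise. Experiment $(j,b)$ is the same as experiment $(j+1,0)$. The tuple produced by $(1,0)$ is within total variation distance $1/q$ of $\nu_b$, and the tuple produced by $(k,b)$ is within $1/q$ of $\nu_{b+1}$.

Now compare $(j,a-1)$ with $(j,a)$ for $1\le a\le b$. Condition on all $X_i$ with $i\notin\{a,b+1\}$ and on all vectors except $w_j$. These data, jointly with $X_a$, have the same law in both experiments. Given the data, $X_a$ is uniform among the $r_a$-dimensional subspaces between $U$ and $Z=X_{a-1}$, where
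\[
U=\begin{cases}X_{a+1}&\text{if }a<b,\\ \operatorname{span}(w_1,\dots,w_{j-1})&\text{if }a=b.\end{cases}
\]
In both cases $\dim U\le r_a-2$. The vector $w_j$ is uniform in $X_a$ in experiment $(j,a)$. In experiment $(j,a-1)$ it is uniform in $Z$ and independent of $X_a$.

The conditioning fixes $D-2$ members of the tuple. So the value of $g$ is the $(X_a,X_{b+1})$ entry of one fixed link, and $X_{b+1}$ is a function of $w_j$ alone. By Theorem~\ref{thm:links} and Lemma~\ref{lem:factor}, this value has the form required in Lemma~\ref{lem:step}. The means of $g$ in the two experiments therefore differ by at most $16M/\sqrt q$. Summing over all steps,
\[
|\E_{\nu_1}g-\E_{\nu_D}g|\le\sum_{b=1}^{D-1}\Big(\frac{16\,b\,r_{b+1}}{\sqrt q}+\frac2q\Big)M\le\frac{9D^2r_1M}{\sqrt q}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lower} and~\ref{thm:raise}(ii)]
Take $r=\lceil6D/\eps\rceil$, so that $r_1\le(1+\eps/3)r$. Let $q$ be the least power of two with $\sqrt q\ge27dD^2r_1/\eps$. Then $|E|\le Dq^{r_1(dr_1+2)}$, so
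\[
\log|E|=O\big(dD^2\eps^{-2}\log(D/\eps)\big).
\]
If $n>|E|$, add copies of one element. This cannot decrease the distortion, since setting variables to zero preserves complete log-concavity. So it suffices to work on $E$.

For Theorem~\ref{thm:lower}, let $D=d$ and $c^*=f^{(d)}$. For Theorem~\ref{thm:raise}(ii), let $c(\alpha)=f(\supp\alpha)/r$ for $|\alpha|=d$, and $c^*=r\,c^{\uparrow D}$. The entries of $c$ lie in $[1,2d]$, and $\gap(c)\le e/(e-1)$ by Lemma~\ref{lem:corr}.

In both cases $c^*\le dr_1$. The members of a tuple drawn from $\nu_1$ or $\nu_D$ are distinct, since their dimensions differ. On such a tuple, $c^*$ is the average of $f$ over its $d$-element subsets. Under $\nu_1$, any given $d$ members form a direct sum with probability at least $1-1/q$, because their dimensions add up to at most $\dim X_0-2$. Under $\nu_D$, all members lie in $X_1$. Hence
\[
\E_{\nu_1}c^*\ge(1-1/q)\,dr,\qquad\E_{\nu_D}c^*\le r_1.
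\]
Suppose $c^*\le g\le\gamma c^*$ with $g$ completely log-concave. Lemma~\ref{lem:flag} with $M=\gamma dr_1$ gives
\[
(1-1/q)\,dr\le\gamma r_1\Big(1+\frac{9dD^2r_1}{\sqrt q}\Big)\le\gamma r\,(1+\eps/3)^2.
\]
Since $1/q\le\eps/3$, we conclude that $\gamma\ge(1-\eps/3)^3d\ge(1-\eps)d$.
\end{proof}

\end{document}
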